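# Recovering the within-cluster covariance matrix, up to a constant factor, from the moments of an unlabelled mixture

Claude

*Autonomous unpublished manuscript*

**AMS subject classifications:** 62H30, 62H12

**Keywords:** Cluster analysis; Fisher subspace; Kurtosis matrix; Log-concave distribution; Method of moments; Scatter matrix

**Abstract.** We consider a mixture of $k$ distributions in $\mathbb R^p$ with unrelated covariance matrices, and ask what its moments say about the within-cluster covariance matrix $W$. The weights are bounded below, and the components are log-concave, or elliptical with bounded standardized moments and $p\ge2$. Without any separation assumption, we show that the moments up to order $2^k$ determine $W$, in the Loewner order, up to a factor that does not depend on $p$, the means or the covariance matrices. Order $2^k-1$ is not enough, even for log-concave components arbitrarily close to normal. An iterated least squares fit, using moments up to order $2^{k+1}-2$, gives an explicit affine equivariant matrix that is within such a factor of $W$. Finally, when the means are affinely independent and the overlap is small, a matrix of moments up to order four approximates Fisher's subspace for any $k\le p+1$.

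## 1. Introduction

When the group of each observation is known, the directions that best separate the groups are the eigenvectors of $\Sigma^{-1}W$, where $\Sigma$ is the total covariance matrix and $W$ is the pooled covariance matrix within the groups. In cluster analysis $\Sigma$ is available but $W$ is not, and many procedures can be read as attempts to replace it. Art et al. [2] iterate a covariance matrix of close pairs of observations, Caussinus and Ruiz-Gazen [14] use weighted covariance matrices, and Tyler et al. [22] compare two arbitrary scatter matrices. Peña and Prieto [20] search numerically for directions of extreme kurtosis.

Peña, Prieto and Viladomat [21] avoid this search by using the eigenvectors of a kurtosis matrix. For elliptical components with proportional scatter matrices, some of these eigenvectors span Fisher's subspace, although the eigenvalues do not always tell which ones; see also [6,22]. When the scatter matrices differ, their differences enter the kurtosis matrix and the result is lost. The authors close by asking for a modified matrix that works in this situation.

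Most guarantees for different scatter matrices concern normal components. The moments up to order $4k-2$ then determine the mixture [19]. Brubaker and Vempala [11] approximate directions of Fisher's subspace when the overlap is small, and sum-of-squares methods cluster well-separated normal mixtures [1,3]. These methods extend, in quasi-polynomial time, to certain product distributions and $\ell_r$ balls [4]. Boedihardjo and Xie [8] study what can be recovered from a mixture of two log-concave distributions. The result closest to our question is due to Buhai and Steurer [12, Section 7.1]. For normal components with a common covariance matrix, they recover that matrix up to a constant factor from moments whose order grows with the distance between the means.

Here we treat the recovery of $W$ itself, with no parametric model, no relation among the scatter matrices and no restriction on the means. We assume a weak Poincaré inequality and a moment bound. When the weights are bounded below, these cover all log-concave components and, for $p\ge 2$, all elliptical components with bounded standardized moments. There are three main results.

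First, the least order of moments that determines $W$ up to a uniform factor is exactly $2^k$. Thus order four, the order of the kurtosis, is the right one for two clusters, and each further cluster doubles it. The linear order of the normal model does not survive arbitrarily small departures from normality.

Second, we construct a scatter matrix $S$ from the moments up to order $2^{k+1}-2$ such that $(1-\varepsilon)W\preceq S\preceq CW$. Here $\varepsilon\in(0,1)$ can be chosen freely, $C$ does not depend on the dimension or on the geometry of the clusters, and the upper factor tends to one as the clusters separate. Computing $S$ only requires solving linear systems.

Third, for affinely independent means with small overlap, we give a modified kurtosis matrix of the kind sought in [21], with explicit error bounds.

Section 2 introduces the conditions on the clusters. Section 3 determines the order of the moments needed. Section 4 studies the two matrices and their eigenvectors, Section 5 considers the computational cost, and Section 6 contains some concluding comments. The proofs are in the appendices.

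## 2. Multivariate kurtosis and conditions on the clusters

Let $X$ follow the mixture $\sum_{i=1}^k\pi_iP_i$, $k\ge2$, where $P_i$ has mean $\mu_i$ and nonsingular covariance matrix $V_i$, and $\pi_i\ge w>0$. Components are allowed to coincide. Let $J$ be the unobserved label of $X$, and write $E_i$ and $\operatorname{cov}_i$ for moments under $P_i$. With $\mu=E(X)$,

$$\Sigma=W+B,\qquad W=\sum_i\pi_iV_i,\qquad B=\sum_i\pi_i(\mu_i-\mu)(\mu_i-\mu)^T .$$

As in [21], a direction $v$ is judged by the proportion of its variance explained by the clusters, $\phi(v)=v^TBv/v^T\Sigma v$. Let $\omega_1\le\dots\le\omega_p$ be the eigenvalues of $\Sigma^{-1}W$. Then $\omega_j$ is the smallest value of $\max_v\{1-\phi(v)\}$ that a $j$-dimensional subspace can attain, and $\omega_j=1$ for $j\ge k$.

Let $Z=\Sigma^{-1/2}(X-\mu)$. In the space of $Z$, Fisher's subspace $\mathcal F$ is the span of the vectors $\delta_i=\Sigma^{-1/2}(\mu_i-\mu)$. Angles are always measured in this space. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_r$ for the $L^r$ norm of a random variable, and $\mathcal P_d$ for the polynomials of degree at most $d$.

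The kurtosis matrix of [21] is $K=E(Z^TZ\,ZZ^T)$, and its trace is the coefficient $\beta_{2,p}$ of Mardia [18]. We replace the elliptical model used there by two affine invariant conditions.

**Condition (A).** For each $i$, each $v\in\mathbb R^p$ and each $C^1$ function $f$ such that $f$ and $\nabla f$ are square integrable under $P_i$,

$$\operatorname{cov}_i\{v^TX,f(X)\}^2\le\kappa\,(v^TV_iv)\,E_i(\nabla f^TV_i\nabla f).$$

**Condition (B$_r$).** For each $v\in\mathbb R^p$, $\ \|v^T(X-\mu_J)\|_r\le\beta\,(v^TWv)^{1/2}$.

Necessarily $\kappa\ge1$, and $\beta\ge1$ when $r\ge2$. Condition (A) says that a function which is nearly flat on a component cannot be strongly correlated there with a linear function. It rules out components that are themselves made of well-separated clusters. Inequalities of this type underlie the construction of Stein kernels by Courtade et al. [15].

**Lemma 1.** *(a) An elliptical distribution in dimension $p\ge2$ with finite Mardia kurtosis $\beta_{2,p}$ satisfies (A) with $\kappa=\beta_{2,p}/\{p(p-1)\}$. This is at most $4/3$ of the kurtosis coefficient of its univariate projections.*

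*(b) Normal distributions satisfy (A) with $\kappa=1$, and log-concave distributions satisfy it with a universal constant.*

*(c) If $E_i|v^T(X-\mu_i)|^r\le\beta_0^r(v^TV_iv)^{r/2}$ for all $i$ and $v$, where $r\ge2$, then (B$_r$) holds with $\beta=\beta_0w^{1/r-1/2}$. For log-concave components, $\beta_0$ depends only on $r$.*

The proof is in Appendix A. Part (b) uses the recent proof of the Kannan–Lovász–Simonovits conjecture [7, Theorem 1.1], see also [5]. We use it nowhere else. The earlier bound of Klartag [16] would give $\kappa=O(\log p)$.

## 3. The order of the moments that determine the within-cluster covariance

Exact recovery of $W$ is impossible under these conditions, even from the whole distribution. The uniform distribution on $[0,k]$ is one log-concave cluster and also a mixture of $k$ uniform clusters, and the two values of $W$ differ by a factor $k^2$. Recovery up to a constant factor is therefore the natural aim.

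For a direction $v$, define

$$\tau(v)=\inf_F E\,F(v^TX),\tag{1}$$

where $F$ ranges over the univariate polynomials of degree at most $2^k$ such that, for some set $\mathcal N$ of at most $k$ real points, $F(y)\ge\operatorname{dist}(y,\mathcal N)^2$ for all $y\in\mathbb R$. Thus $\tau(v)$ is an upper bound on the $k$-means criterion of the projection, and it depends only on moments up to order $2^k$.

**Theorem 1.** *(a) Under (A) and (B$_{2^k}$), for every $v$,*

$$\frac{v^TWv}{4\kappa k^2}\le\tau(v)\le2c_k\beta^{2^k}\,v^TWv,\tag{2}$$

*where $c_k=65^{2^{k-1}}(2^kk!)^2$. In particular, if two mixtures satisfy these conditions and have the same moments up to order $2^k$, their within-cluster covariance matrices satisfy $W\preceq8\kappa k^2c_k\beta^{2^k}W'$.*

*(b) Let $k\ge2$, $p\ge1$ and $L>0$. There are two mixtures $P$ and $P'$ with the same moments up to order $2^k-1$ such that:*

- *$P'$ has $k$ normal components with equal weights and a common covariance matrix $W'$, and its means are at Mahalanobis distance at least $L$ from each other;*
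- *$P$ has $k-1$ log-concave components with weights at least $1/(2k)$, and the ratio of each component density to a normal density is uniformly as close to one as we wish;*
- *$v^TWv\ge L\,v^TW'v$ for some $v\neq0$.*

*Both mixtures satisfy (A) with $\kappa=2$, and (B$_r$) with $\beta$ depending only on $k$ and $r$.*

Part (b) also shows that moments of order below $2^k$ cannot count the clusters, however well separated they are.

The exponential order comes from means located at very different scales. In the proof of (a), a quadratic map folds the line at the middle of the largest gap between the projected means. This merges two clusters and changes all their widths by bounded factors. After at most $k-1$ folds one cluster remains, and its variance is a moment of order at most $2^k$. In the proof of (b), one distant cluster doubles the number of moments that can be matched, at the cost of a negligible change of shape. The details are in Appendix B.

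## 4. The eigenvectors of a moment matrix and cluster properties of the data

The coefficient (1) must be evaluated one direction at a time, as in Projection Pursuit. We now look for a matrix that handles all directions at once.

### 4.1. Different scatter matrices

Let $d=2^k-1$ and fix $\lambda>1$. For a matrix $A\succeq0$, define $\Psi(A)$ by

$$v^T\Psi(A)v=\min_{f\in\mathcal P_d}\Big[E\{v^TX-f(X)\}^2+\lambda\,E\{\nabla f(X)^TA\,\nabla f(X)\}\Big].\tag{3}$$

The penalty favours functions that are constant on each cluster, so the residual should retain the variation within the clusters. Gradient penalties of this kind are familiar in semi-supervised learning [9], and Poincaré inequalities were used for clustering in a fixed metric in [17]. In our case the appropriate metric $A$ is the unknown $W$, so we iterate:

$$S_0=\Sigma,\qquad S_{t+1}=\Psi(S_t),\qquad S=\lim_{t\to\infty}S_t.\tag{4}$$

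Each step is explicit. If $h(x)$ is the vector of monomials of degrees $1,\dots,d$ and $Dh$ is its Jacobian matrix, then

$$\Psi(A)=\Sigma-\operatorname{cov}(X,h)\big\{\operatorname{cov}(h,h)+\lambda E(Dh\,A\,Dh^T)\big\}^{+}\operatorname{cov}(h,X),\tag{5}$$

where $+$ denotes the Moore–Penrose inverse. Only moments up to order $2d=2^{k+1}-2$ appear.

**Theorem 2.** *Suppose that (A) and (B$_{2d}$) hold and that $\varepsilon=\kappa/(\lambda w)<1$. The sequence (4) decreases to an affine equivariant matrix $S$, and*

$$(1-\varepsilon)W\preceq S\preceq C_\Delta W,\qquad C_\Delta=\min\{C,\ 1+C/\Delta\},\tag{6}$$

*where $\Delta^2=\min_{i\ne j}(\mu_i-\mu_j)^TW^{-1}(\mu_i-\mu_j)$ may be zero, and $C$ depends only on $k$, $\beta$ and $\lambda$. Moreover, $S_t\preceq CW+4^{-t}\Sigma$ for all $t$.*

Since (6) holds in the Loewner order, it controls the relative error in every direction, including those in which $W$ is very small compared with $\Sigma$. These are the directions of interest for clustering.

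**Corollary 1.** *Under the assumptions of Theorem 2, let $s_1\le\dots\le s_p$ be the eigenvalues of $\Sigma^{-1}S$.*

*(a) For every $j$, $(1-\varepsilon)\omega_j\le s_j\le C_\Delta\omega_j$.*

*(b) Every direction $v$ in the span of the first $j$ eigenvectors satisfies*

$$1-\phi(v)\le\frac{s_j}{1-\varepsilon}\le\frac{C_\Delta}{1-\varepsilon}\,\omega_j.$$

*(c) An eigenvector with eigenvalue $s<1-\varepsilon$ makes an angle $\alpha$ with Fisher's subspace such that $\sin^2\alpha\le\varepsilon s/(1-\varepsilon-s)^2$.*

The useful eigenvectors are therefore always those with the smallest eigenvalues, and each eigenvalue gives a guarantee for its own direction. In contrast, the useful eigenvalue of $K$ may be the largest or the smallest, and $K$ is a multiple of the identity for two normal clusters with a common covariance matrix and $\pi_1=(3-\sqrt3)/6$, whatever their distance [21]. Theorem 2 and its corollary are proved in Appendix C.

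### 4.2. Consistency of the estimated matrix

Let $\hat S$ be obtained from (4) by replacing expectations with averages $E_n$ over a random sample of size $n$. Let $N=\binom{p+d}{d}$, and let $\eta_n$ be the smallest number such that $|E_nq^2-Eq^2|\le\eta_nEq^2$ for all $q\in\mathcal P_d$.

**Theorem 3.** *Under the assumptions of Theorem 2, there is a constant $C'$, depending only on $k,\beta,\lambda$ and $\varepsilon$, such that $\eta_n\le1/C'$ implies*

$$(1-C'\eta_n)S\preceq\hat S\preceq(1+C'\eta_n)S.$$

*Also, $\eta_n\to0$ almost surely. If $Eq^4\le\Lambda(Eq^2)^2$ for all $q\in\mathcal P_d$, then $E\eta_n^2\le\Lambda N^2/n$. For log-concave components this holds with $\Lambda$ depending only on $k$ and $w$.*

For log-concave components and fixed $k$, $w$ and $\lambda$, a sample size polynomial in $p$ thus gives a small relative error in all directions, however distant the means are. The proof is in Appendix D.

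### 4.3. A kurtosis matrix for affinely independent means

By Theorem 1, fourth-order moments cannot recover $W$ in general when $k\ge3$. They can still locate Fisher's subspace when the means are affinely independent and the overlap is small. Assume that $X$ has a density, and define $M$ by

$$u^TMu=\max_{f\in\mathcal P_3,\ \nabla f\not\equiv0}\frac{\operatorname{cov}\{u^TZ,f(Z)\}^2}{E|\nabla f(Z)|^2}.\tag{7}$$

If $h$ now collects the monomials in $Z$ of degrees one to three, then

$$M=\operatorname{cov}(Z,h)\{E(Dh\,Dh^T)\}^{-1}\operatorname{cov}(h,Z),$$

which involves only moments up to order four. This is the variational problem of [15] restricted to cubic polynomials. For a symmetric univariate distribution with kurtosis coefficient $b$, it gives $M=1+(b-3)^2/\{9(b-1)\}$. This equals one at the normal distribution and diverges as the kurtosis approaches its minimum.

**Theorem 4.** *Let $k\le p+1$ and suppose that $X$ has a density and satisfies (A) and (B$_6$). Let $\omega=\omega_{k-1}$ and assume that*

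$$\zeta=160\,\kappa\beta^2\omega/w<1.$$

*Then exactly $k-1$ eigenvalues of $M$ exceed $\kappa/w$, and they are at least $1/(160\beta^2\omega)$. Every nonzero $u$ in the span of the corresponding eigenvectors makes an angle $\alpha$ with Fisher's subspace such that $\sin^2\alpha\le\zeta$, and $1-\phi(\Sigma^{-1/2}u)\le\omega+\zeta$.*

The quantity $\omega$ is the overlap of Brubaker and Vempala [11]. For normal components with arbitrary covariance matrices, Lemma 1 shows that $\omega\le w^{5/3}/400$ is sufficient. The recursive algorithm in [11], which also produces a partition from a finite sample, assumes an overlap of order $w^3/k^3$ up to a logarithmic factor. Theorem 4 is proved in Appendix E.

## 5. Computational cost

One iteration of (5) solves a linear system of order $N-1$. By Theorem 2, $\lceil\log_4(1/\omega_1)\rceil$ iterations give $(1-\varepsilon)W\preceq S_t\preceq(C+1)W$. For fixed $k$ the cost of an iteration is polynomial in $n$ and $p$, and no optimization over directions is needed. The exponent grows quickly with $k$, however. The matrix $M$ requires a single linear system of order $\binom{p+3}{3}-1$, whatever the number of clusters. We have not studied either matrix by simulation.

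## 6. Discussion

Under (A) and (B), different scatter matrices do not prevent an affine equivariant eigenvector method from attaining Fisher's criterion $1-\phi$ up to a constant factor. What they cannot do, and neither can equal ones, is remove the need for high-order moments once the components are allowed to depart from a parametric model; Theorem 1 quantifies this for the general class considered here.

Two questions remain. The constants in Theorems 1 and 2 are very large functions of $k$, while the example in Section 3 only forces a factor $k^2$. Also, $S$ uses almost twice the optimal order of moments. We do not know whether, for every fixed $k$, a matrix within a constant factor of $W$ can be computed from the moments up to order $2^k$ in time polynomial in $p$.

## Appendix A. Proof of Lemma 1

For (a) and (b), affine invariance lets us take a component $Y$ with mean zero and identity covariance matrix.

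(a) If $Y$ is uniform on a centred sphere and $A$ is antisymmetric, rotation invariance gives $E\{(AY)^T\nabla g(Y)\}=0$ for every $C^1$ function $g$. Take $A=e_jv^T-ve_j^T$ and $g(y)=y_jf(y)$, and sum over $j$:

$$(p-1)E\{(v^TY)f(Y)\}=E\big[\{|Y|^2v-(v^TY)Y\}^T\nabla f(Y)\big].$$

Conditioning on $|Y|$ extends this identity to any spherical $Y$ with finite fourth moments. The vector in braces on the right has mean squared norm $\beta_{2,p}(1-1/p)|v|^2$, and the Cauchy–Schwarz inequality gives the value of $\kappa$. The univariate kurtosis is $3\beta_{2,p}/\{p(p+2)\}$, and $(p+2)/(p-1)\le4$.

(b) A Poincaré inequality $\operatorname{var}f(Y)\le\kappa E|\nabla f(Y)|^2$ implies (A) by Cauchy–Schwarz. It holds with $\kappa=1$ for the normal distribution, and with a universal constant for every standardized log-concave distribution [7].

(c) Put $\sigma_i^2=v^TV_iv$ and $\sigma^2=v^TWv$. Since $\sigma_i^2\le\sigma^2/w$, we have $\sum\pi_i\sigma_i^r\le\sigma^rw^{1-r/2}$. For the last statement, every log-concave distribution satisfies

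$$\|q\|_r\le c(r,d)\|q\|_2\qquad(q\in\mathcal P_d),\tag{8}$$

with a constant independent of the dimension [13]. Apply this with $d=1$. □

## Appendix B. Proof of Theorem 1

Throughout, $m=2^{k-1}$.

**Lemma 2.** *Let $\mathcal N$ be a nonempty set of at most $k$ real points and let $\rho>0$. There is a function*

$$F(z)=a\prod_{j=1}^{l}\big(|z-z_j|^2+d_j^2\big),\qquad a>0,\quad l\le m,\quad z_j\in\mathbb C,\quad d_j\ge0,$$

*such that, for all $z\in\mathbb C$,*

$$\operatorname{dist}(z,\mathcal N)^2\le F(z)\le c_k\rho^2\max\{1,\operatorname{dist}(z,\mathcal N)/\rho\}^{2m}.\tag{9}$$

**Proof.** By scaling, take $\rho=1$. Let $b_k=2^kk!$. We first construct, by induction on $k\ge1$, a polynomial $q$ of degree at most $m$ such that, for all $t\in\mathcal N$,

$$|q'(t)|\ge1,\qquad |q(z)|\le b_k\quad\text{if }|z-t|\le1.\tag{10}$$

If $\mathcal N$ is a single point, or all gaps between consecutive points are at most one, take $q(z)=z-\min\mathcal N$.

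Otherwise let $G>1$ be the length of a largest gap, let $c$ be its midpoint, and put $Q(z)=(z-c)^2/G$. For $t\in\mathcal N$ we have $G/2\le|t-c|\le(k-1)G$. Hence $|Q'(t)|\ge1$, and $|z-t|\le1$ implies

$$|Q(z)-Q(t)|\le(2|t-c|+1)/G\le2k.$$

The two ends of the gap have the same image, so $Q(\mathcal N)/(2k)$ has at most $k-1$ points. Let $q_1$ be the polynomial given for this set by the induction hypothesis. Then $q(z)=2k\,q_1\{Q(z)/(2k)\}$ satisfies (10).

Write $q(z)=a_0\prod_{j=1}^l(z-z_j)$, and set $d_j=\operatorname{dist}(z_j,\mathcal N)$ and $a=13^m|a_0|^2$. Given $z$, let $t$ be a nearest point of $\mathcal N$ and let $r=|z-t|$. Then $r\le|z-z_j|+d_j$ for each $j$. Thus, whenever $|y-t|=r$,

$$|y-z_j|^2\le(3|z-z_j|+2d_j)^2\le13(|z-z_j|^2+d_j^2).$$

Cauchy's estimate gives $r^2\le r^2|q'(t)|^2\le\max_{|y-t|=r}|q(y)|^2\le F(z)$.

For the upper bound, let $R=\max(1,r)$. Then $|z-z_j|^2+d_j^2\le5\max(R,|t-z_j|)^2$. By Jensen's formula and the growth bound for a polynomial of degree at most $m$,

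$$|a_0|\prod_j\max(R,|t-z_j|)\le\max_{|y-t|=R}|q(y)|\le b_kR^m.$$

Therefore $F(z)\le65^mb_k^2R^{2m}$. □

**Proof of Theorem 1(a).** Let $v\ne0$, $Y=v^TX$, $\sigma_i^2=v^TV_iv$ and $\sigma^2=v^TWv$. Apply Lemma 2 with $\mathcal N=\{v^T\mu_i\}$ and $\rho=\sigma$. On the real line $F$ is a polynomial of degree at most $2m=2^k$, so it is admissible in (1). Since $\operatorname{dist}(Y,\mathcal N)\le|v^T(X-\mu_J)|$,

$$EF(Y)\le c_k\sigma^2(1+\beta^{2m})\le2c_k\beta^{2^k}\sigma^2.$$

For the lower bound, let $\mathcal N$ be any set of at most $k$ points and fix $i$. Choose $g$ with $g'(y)=\min\{1,k\operatorname{dist}(y,\mathcal N)/\sigma_i\}$. Then $\int(1-g')\le\sigma_i$, so $Y-g(Y)$ lies in an interval of length $\sigma_i$ and has standard deviation at most $\sigma_i/2$. It follows that $\operatorname{cov}_i\{Y,g(Y)\}\ge\sigma_i^2/2$. Condition (A) now gives

$$\sigma_i^4/4\le\kappa\sigma_i^4E_i\,g'(Y)^2\le\kappa k^2\sigma_i^2E_i\operatorname{dist}(Y,\mathcal N)^2.$$

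Dividing by $\sigma_i^2$ and averaging over $i$, we get $E\operatorname{dist}(Y,\mathcal N)^2\ge\sigma^2/(4\kappa k^2)$. This proves (2). Mixtures with the same moments up to order $2^k$ have the same $\tau$, which gives the last statement. □

**Proof of Theorem 1(b).** First let $p=1$. We work with unnormalized measures. Fix a small $\sigma_0>0$ and start from

$$P=2N(0,1+\sigma_0^2),\qquad P'=N(-1,\sigma_0^2)+N(1,\sigma_0^2),$$

whose moments agree up to order three. Suppose that at some stage $\nu=P-P'$ vanishes on $\mathcal P_l$. We add one component to each measure and obtain agreement on $\mathcal P_{2l+1}$.

Let $G_j,H_j\in\mathcal P_{2l+1}$, $0\le j\le l$, be the Hermite basis dual to the Taylor coefficients of orders $0,\dots,l$ at $0$ and at $1$, respectively. For $R>0$ and $q\in\mathcal P_{2l+1}$,

$$\int q\,d\nu=\sum_{j=0}^l\frac{a_jq^{(j)}(0)+b_jq^{(j)}(R)}{j!},$$

where $a_j=\int R^jG_j(x/R)\,d\nu(x)$ and $b_j=\int R^jH_j(x/R)\,d\nu(x)$. Only powers $x^s$ with $s\ge l+1$ contribute to these integrals, and they carry the factor $R^{j-s}$. Hence $a_j,b_j=O(1/R)$ as $R\to\infty$.

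Choose smooth functions $\varphi_j$ supported in $[-1,1]$ with $\int x^s\varphi_j(x)\,dx=\mathbf 1\{s=j\}$ for $0\le s\le2l+1$. They exist because the monomials are linearly independent on $(-1,1)$. Add $N(R,\sigma_0^2)$ to both measures. In $P$ only, subtract $\sum a_j\varphi_j(x)$ from the density of the first component and $\sum b_j\varphi_j(x-R)$ from the density of the new one. The two measures now agree on $\mathcal P_{2l+1}$.

Each perturbation is supported within distance one of the centre of its component, where the density is bounded below independently of $R$, and its $C^2$ norm is $O(1/R)$. For large $R$ the densities therefore stay positive, and their logarithms change by arbitrarily little in $C^2$ norm.

After $k-2$ steps the moments agree up to order $2^k-1$. Divide both measures by $k$. Taking each $R$ large enough, the weights of $P$ are close to $2/k,1/k,\dots,1/k$, and its standardized components have densities $e^{-\psi}$ with $\psi''\ge1/2$. By the Brascamp–Lieb inequality [10] they satisfy a Poincaré inequality with constant $2$, and hence (A). Lemma 1(c) gives (B$_r$). Moreover $W\ge1/k$, $W'=\sigma_0^2$, and the means of $P'$ are at least $2$ apart. It remains to choose $\sigma_0$ small. For $p>1$, append $p-1$ independent standard normal coordinates to both mixtures. □

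## Appendix C. Proofs of Theorem 2 and Corollary 1

The upper bound in (6) needs a polynomial that is flat at each cluster, with estimates that do not depend on how distant the other clusters are.

**Lemma 3.** *There is a constant $C_k\ge1$ with the following property. Let $t_1<\dots<t_l$, $l\le k$, have gaps at least $r>0$, and let $|y_i-y_j|\le|t_i-t_j|$ for all $i,j$. Then some real polynomial $g$ of degree at most $d=2^k-1$ satisfies, for every $i$,*

$$g(t_i+\xi)=y_i+\sum_{s=2}^da_{is}\xi^s,\qquad|a_{is}|\le C_kr^{1-s}.$$

**Proof.** By scaling, take $r=1$. The arrays $(g^{(s)}(t_i)/s!)_{i\le l,\,0\le s\le d}$ with $g\in\mathcal P_d$ form a linear space. We must show that it meets the compact convex set of arrays with $a_{i0}=y_i$, $a_{i1}=0$ and $|a_{is}|\le C_k$ for $s\ge2$. By the separation theorem, it suffices to prove that every real array $(e_{is})$ orthogonal to that space satisfies

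$$\Big|\sum_ie_{i0}y_i\Big|\le C_kL_1,\qquad L_1=\sum_i\sum_{s\ge2}|e_{is}|.\tag{11}$$

Put $L_0=\sum_i(|e_{i0}|+|e_{i1}|)$, $\mathcal N=\{t_i\}$ and

$$R(z)=\sum_{i,s}e_{is}(z-t_i)^{-s-1}.$$

Orthogonality says that the residues of $gR$ sum to zero for all $g\in\mathcal P_d$. Hence $R(z)=O(|z|^{-d-2})=O(|z|^{-2m-1})$ at infinity.

Let $\rho=(12kc_k^2)^{-m}<1/4$ and $\gamma=2+1/m$, and take $F$ from Lemma 2. The function $\log|R|+(\gamma/2)\log F$ is subharmonic on $\{\operatorname{dist}(z,\mathcal N)>\rho\}$. It is bounded above at infinity, because $F^{\gamma/2}=O(|z|^{2m+1})$. So the maximum principle applies, as one sees by subtracting a small multiple of $\log(|z-t_1|/\rho)$. On the boundary, $F\le c_k\rho^2$ and $|R|\le L_0\rho^{-2}+L_1\rho^{-d-1}$. With the lower bound in (9), we obtain throughout the domain

$$|R(z)|\operatorname{dist}(z,\mathcal N)^\gamma\le H,\qquad H=c_k^2(\rho^{1/m}L_0+\rho^{-d}L_1).\tag{12}$$

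Cauchy's formula on the circles $|z-t_i|=1/2$ gives $|e_{i0}|\le4H$ and $|e_{i1}|\le2H$. Thus $L_0\le6kH$, and the choice of $\rho$ yields $H\le H/2+c_k^2\rho^{-d}L_1$. Therefore $H\le2c_k^2\rho^{-d}L_1$.

Now integrate $R$ along the vertical line through the middle of the gap $(t_j,t_{j+1})$, whose length we call $\ell_j$. At height $y$ on this line, (12) gives $|R|\le2H/(\ell_j^2/4+y^2)$. By the residue theorem,

$$\Big|\sum_{i>j}e_{i0}\Big|\le2H/\ell_j.$$

Since $\sum_ie_{i0}=0$ and $|y_{j+1}-y_j|\le\ell_j$, summation by parts gives $|\sum_ie_{i0}y_i|\le2kH$. This proves (11) with $C_k=4kc_k^2\rho^{-d}$. □

We use the lemma in the following form. If $i$ is a random index and $\xi$ is a random variable with $\|\xi\|_{2d}\le xr$, where $x\le1/2$, then Minkowski's inequality gives

$$\|g(t_i+\xi)-y_i\|_2\le2C_krx^2,\qquad\|g'(t_i+\xi)\|_2\le6C_kx.\tag{13}$$

**Proof of Theorem 2.** *Convergence.* By (3), $\Psi$ is monotone and concave in the Loewner order, and $0\preceq\Psi(A)\preceq\Sigma$. Hence $S_t$ decreases to a limit $S$. Exchanging the infima over $t$ and $f$ shows that $\Psi(S)=S$. If $0\preceq A\preceq\Psi(A)$, then $A\preceq S_t$ for all $t$ by induction. Thus

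$$0\preceq A\preceq\Psi(A)\quad\Longrightarrow\quad A\preceq S.\tag{14}$$

Equivariance follows from (3), since affine changes of variable preserve $\mathcal P_d$.

*Lower bound.* Fix $v\ne0$, $f\in\mathcal P_d$ and $a>0$. Put

$$\sigma_i^2=v^TV_iv,\qquad e_i^2=E_i(v^TX-f)^2,\qquad g_i^2=E_i(\nabla f^TV_i\nabla f).$$

By (A),

$$\sigma_i^2=\operatorname{cov}_i(v^TX,v^TX-f)+\operatorname{cov}_i(v^TX,f)\le\sigma_i(e_i+\sqrt\kappa\,g_i).$$

Cauchy–Schwarz then gives $\sigma_i^2\le(1+\varepsilon/a)(e_i^2+\lambda awg_i^2)$. Use $wV_i\preceq W$, average over $i$ and minimize over $f$ to obtain

$$\Psi(aW)\succeq\frac{a}{a+\varepsilon}\,W.\tag{15}$$

With $a=1-\varepsilon$, (14) and (15) give $S\succeq(1-\varepsilon)W$.

*Upper bound without separation.* Fix $v\neq0$ and let $Y=v^TX$, $\sigma^2=v^TWv$ and $L=24C_k\beta\sqrt\lambda$. Start with $\mathcal N=\{v^T\mu_i\}$ and $\rho=\sigma$. As long as two points of $\mathcal N$ are closer than $L\rho$, delete one of them and replace $\rho$ by $(L+1)\rho$. When this stops, the gaps are at least $r=L\rho$, every $v^T\mu_i$ is within $\rho$ of $\mathcal N$, and $\sigma\le\rho\le(L+1)^{k-1}\sigma$.

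Apply Lemma 3 to $\mathcal N$ with $y_i=t_i$. Write $Y=t+\xi$, where $t$ is a point of $\mathcal N$ nearest to $v^T\mu_J$. Then $\|\xi\|_2\le2\rho$ and $\|\xi\|_{2d}\le2\beta\rho=xr$, with $x=1/(12C_k\sqrt\lambda)$. By (13),

$$\|Y-g(Y)\|_2\le3\beta\rho,\qquad\lambda\|g'(Y)\|_2^2\le1/4.$$

Taking $f(X)=g(v^TX)$ in (3), we find for every $A\succeq0$ that

$$\Psi(A)\preceq C_0W+A/4,\qquad C_0=9\beta^2(L+1)^{2k-2}.\tag{16}$$

Hence $S_t\preceq\frac43C_0W+4^{-t}\Sigma$ and $S\preceq\frac43C_0W$.

*Upper bound with separation.* We prove $S\preceq(1+C/\Delta)W$. If $\Delta<2\beta k^3$, this follows from the previous bound by enlarging $C$. Otherwise, use equivariance to take $W=I$.

There is a unit vector $a$ with $|a^T(\mu_i-\mu_j)|\ge|\mu_i-\mu_j|/k^3$ for all $i,j$. Indeed, let $G$ be standard normal on the span of the differences of the means. The probability that $|G^T(\mu_i-\mu_j)|<|\mu_i-\mu_j|/k^2$ for some pair is below $0.4$, and the probability that $|G|^2>2k$ is below $0.5$. Outside these events, take $a=G/|G|$.

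Given a unit vector $v$, apply Lemma 3 with $t_i=a^T\mu_i$ (suitably ordered), $y_i=v^T\mu_i/k^3$ and $r=\Delta/k^3$. Let $f(X)=k^3g(a^TX)$. Then (13) applies to $\xi=a^T(X-\mu_J)$ with $x=\beta k^3/\Delta\le1/2$. Since $S=\Psi(S)$ and $S\preceq\frac43C_0I$,

$$v^TSv\le(1+2k^3C_k\beta x)^2+48\lambda C_0k^6C_k^2x^2\le1+C/\Delta$$

for a constant $C\ge\frac43C_0$ that depends only on $k$, $\beta$ and $\lambda$. □

**Proof of Corollary 1.** Part (a) follows from (6) and the Courant–Fischer theorem. For (b), note that $(1-\varepsilon)v^TWv\le v^TSv\le s_jv^T\Sigma v$ on the span considered.

For (c), take $\Sigma=I$ and let $\Pi$ be the projection onto $\mathcal F^\perp$, so that $\Pi W=\Pi$. The matrix $D=S-(1-\varepsilon)W$ is positive semidefinite, and $\Pi D\Pi\preceq\varepsilon\Pi$ because $S\preceq I$. If $Su=su$ and $|u|=1$, then $\Pi Du=(s-1+\varepsilon)\Pi u$. Therefore

$$(1-\varepsilon-s)^2|\Pi u|^2=|\Pi Du|^2\le\varepsilon\,u^TDu\le\varepsilon s.\qquad\square$$

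## Appendix D. Proof of Theorem 3

Write $\eta=\eta_n$ and $\theta=1-\varepsilon$. Let $C'=128C_0/\theta^2$ and assume $\eta\le1/C'$. The criterion in (3) is the expectation of a sum of squares of elements of $\mathcal P_d$. Hence the sample map $\hat\Psi$ satisfies $(1-\eta)\Psi\preceq\hat\Psi\preceq(1+\eta)\Psi$. It is also monotone and concave, and (14) holds for $\hat\Psi$ and $\hat S$.

Let $(\Psi',S')$ and $(\Psi'',S'')$ denote the population and sample pairs, in either order. Then $\Psi''\succeq(1-\eta)\Psi'$, and (16) gives $S'\preceq4C_0W$. For $A_0=\theta W/2$, inequality (15) and $\eta\le\theta/6$ give

$$\Psi'(A_0)\succeq(1-\eta)(1+\theta/2)A_0\succeq(1+\theta/4)A_0.$$

Let $a=C'\eta/2\le1/2$ and $A=(1-a)S'+aA_0$, so that $A\preceq4C_0W$. By concavity,

$$\Psi'(A)\succeq A+a\theta^2W/8\succeq(1+2\eta)A.$$

Thus $\Psi''(A)\succeq A$, and (14) gives $S''\succeq A\succeq(1-a)S'$. Using both orders and $(1-a)^{-1}\le1+2a$ proves the first statement.

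The polynomials in $\mathcal P_d$ with $Eq^2=0$ form a finite-dimensional space, and almost surely they all vanish on the sample. Choose an orthonormal basis $q_1,\dots,q_{N'}$, $N'\le N$, modulo this space. Then $\eta_n$ is the spectral norm of $(E_nq_iq_j)_{ij}-I$, which tends to zero by the strong law of large numbers. Bounding it by the Frobenius norm,

$$E\eta_n^2\le n^{-1}\sum_{i,j}E(q_i^2q_j^2)\le\Lambda N^2/n.$$

For log-concave components, (8) gives

$$Eq^4\le c(4,d)^4\sum_i\pi_i(E_iq^2)^2\le c(4,d)^4w^{-1}(Eq^2)^2.\qquad\square$$

## Appendix E. Proof of Theorem 4

Take $X=Z$, so that $W+B=I$ and $V_i\preceq I/w$. Since $w\le1/2$ and $\kappa\ge1$, the assumption gives $\omega\le\beta^2\omega<1/320$. Therefore $B$ has rank $k-1$ and the $\delta_i$ are affinely independent. On $\mathcal F$ we have $W\preceq\omega I$ and $B\succeq(1-\omega)I$.

If $u\perp\mathcal F$ is a unit vector, then $E_i(u^TZ)=0$ for all $i$. By (A) and Cauchy–Schwarz,

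$$\operatorname{cov}(u^TZ,f)^2=\Big\{\sum_i\pi_i\operatorname{cov}_i(u^TZ,f)\Big\}^2\le\frac{\kappa}{w}E|\nabla f|^2.$$

Hence $\Pi M\Pi\preceq(\kappa/w)\Pi$, where $\Pi$ is again the projection onto $\mathcal F^\perp$.

Now let $u\in\mathcal F$ be a unit vector and put $y_i=u^T\delta_i$, so that $1-\omega\le\sum\pi_iy_i^2\le1$. Let $b_i$ be the affine function with gradient $a_i\in\mathcal F$ and $b_i(\delta_j)=\mathbf 1\{i=j\}$. Since $a_i^TBa_i=\pi_i(1-\pi_i)$, we have $|a_i|^2\le\pi_i/(1-\omega)$. Thus $b_i(Z)=\mathbf 1\{J=i\}+\xi_i$, where

$$\|\xi_i\|_6\le x\sqrt{\pi_i},\qquad x^2=\beta^2\omega/(1-\omega)<1/319.$$

Take $f=\sum_iy_i(3b_i^2-2b_i^3)$. The cubic $3t^2-2t^3$ fixes $0$ and $1$. At distance $|\xi|$ from either point, it changes by at most $3\xi^2+2|\xi|^3$, and its derivative is at most $6|\xi|+6\xi^2$ in absolute value. Using $\sum\pi_i|y_i|\le1$, we obtain

$$\|f(Z)-y_J\|_2\le5x^2,\qquad E|\nabla f|^2\le144x^2/(1-\omega).$$

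Also $\operatorname{cov}(u^TZ,y_J)=u^TBu\ge1-\omega$. It follows that

$$u^TMu\ge\frac{(1-\omega-5x^2)^2(1-\omega)^2}{144\beta^2\omega}\ge\frac1{160\beta^2\omega}>\frac\kappa w.$$

The Courant–Fischer theorem gives the statement on the eigenvalues.

Finally, a unit vector $u$ in the span of the leading $k-1$ eigenvectors can be written as $u=Mz$ with $z^TMz\le160\beta^2\omega$. Hence

$$|\Pi u|^2=|\Pi M^{1/2}M^{1/2}z|^2\le(\kappa/w)\,z^TMz\le\zeta,$$

and $u^TWu\le\omega+|\Pi u|^2\le\omega+\zeta$. □
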